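\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\def\eps{\varepsilon}
\newcommand{\DCP}{\mathrm{DCP}}
\newcommand{\MDCP}{\mathrm{minDCP}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\allowdisplaybreaks

\begin{document}
\onecolumn
\title{Optimal Approximation of Multiclass Disparate Conditional Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disparate conditional prediction (DCP) measures the distance of a classifier from equalized odds by the smallest fraction of the population that is treated differently from a common baseline. Sabato, Treister, and Yom-Tov (ICML 2025) left open whether it can be computed efficiently for multiclass classifiers, both when confusion matrices are known and when only population frequencies are known. We answer both questions. Our approach views the classifier as a mechanism acting on the sensitive attribute and studies its likelihood ratios, as in the design of fairness-optimal local differential privacy (LDP) mechanisms.

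With known confusion matrices, exact computation is NP-hard, but minimum cuts give upper and lower bounds whose ratio is at most $4/3+\delta$ for any $\delta>0$. When the mechanism is $\eps$-LDP, the constant improves to $4/(3+e^{-\eps})$. Under the Small Set Expansion Hypothesis, this constant is optimal for every $\eps$. With population frequencies alone, the problem is NP-hard for two groups, and in general it is NP-hard to approximate within any constant. Both problems can be decided exactly in polynomial time for every fixed number of labels.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deployed classifiers rarely satisfy a fairness criterion exactly, so an audit has to quantify the violation. Equalized odds \cite{hardt} asks that the prediction be independent of the sensitive attribute given the true label. Violations are usually reported as differences or ratios of confusion-matrix entries \cite{alghamdi}, which are hard to compare across problems with different numbers of groups and labels. Disparate conditional prediction (DCP) \cite{sabato20,sabato25} avoids this difficulty. It writes the behavior of the classifier on each group as a mixture of a shared baseline and a group-specific part, and reports the least possible population mass of the group-specific parts. A companion quantity, $\MDCP$, is the smallest DCP consistent with the frequencies of true and predicted labels in each group. It lets an auditor prove unfairness without access to the classifier.

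Efficient procedures are known for both quantities when there are two labels \cite{sabato20}. For more labels, \cite{sabato25} states that ``efficient procedures for calculating DCP are unknown, as this may be computationally intractable,'' and records the same gap for $\MDCP$. That work gives upper bounds by local optimization and lower bounds by reduction to two labels. The bounds are often close in experiments, but no approximation ratio is proved. As we show in Section~\ref{sec:comparison}, the lower bound for DCP can be too small by a factor linear in the number of labels.

A similar structure appears in a recent study of a different problem. Ghoukasian and Asoodeh \cite{ga} design local differential privacy (LDP) mechanisms that minimize the unfairness of a dataset. They represent the mechanism by a stochastic matrix indexed by the sensitive attribute and express unfairness through ratios of linear forms. For two groups, they find that the optimum is lopsided: a likelihood-ratio constraint is tight in one direction only.

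We carry the matrix representation from design to auditing. Given the true label, a classifier is itself a stochastic matrix from groups to predictions, and DCP is a fractional program in its likelihood ratios. We show that it suffices to compare all groups, in one direction, with a single reference group. Each likelihood ratio must then be paid for partly by its group and partly by its label. Finding the cheapest payments reduces to a minimum cut, and their cost determines DCP up to a second-order term. That term turns out to be exactly what efficient algorithms cannot remove.

With $k$ groups and $m$ labels, we obtain the following results.
\begin{itemize}
\item We give a deterministic polynomial-time algorithm that approximates DCP within a factor arbitrarily close to $4/(3+e^{-\eps})\le 4/3$, where $\eps\in[0,\infty]$ is the privacy level of the classifier. It returns a baseline and a certified lower bound. To our knowledge, this is the first constant-factor guarantee for multiclass DCP.

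\item For every $\eps>0$, we prove that exact computation is NP-hard. Under the Small Set Expansion Hypothesis, we prove that no smaller constant factor is achievable. We also give an exact polynomial-time algorithm when either $k$ or $m$ is fixed.

\item We prove that $\MDCP$ is NP-hard for $k=2$, and in general NP-hard to approximate within $2^{(\log km)^{1-\gamma}}$ for every $\gamma\in(0,1)$. We complement this with an exact decision procedure for fixed $m$, an additive approximation scheme for fixed $k$, and a $2km$-approximation in general.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:notation} gives the definitions and the external results we use. Section~\ref{sec:main} states our theorems. Section~\ref{sec:comparison} compares the new lower bound with the existing one, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

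\section{Related Work}\label{sec:related}

Three lines of research bear on our results: multiclass auditing, the relation between LDP and fairness, and the search for large rank-one components of a nonnegative matrix.

\textbf{Multiclass Fairness Auditing:}
\cite{sabato20} introduces the binary versions of DCP and $\MDCP$. The closest work to ours is \cite{sabato25}, which defines the multiclass versions, derives their formulation as non-convex programs, and finds local minima by sequential linear programming. Our definitions are theirs. Multiclass post-processing methods such as \cite{alghamdi} use unfairness measures that can be read directly from the confusion matrices, so evaluating them raises no computational question.

\textbf{LDP and Fairness:}
\cite{mozannar} studies fair learning from privatized attributes, and \cite{ga} optimizes the privatization itself. Neither considers DCP. From \cite{ga} we take the mechanism viewpoint, the notion of privacy level, and, for exact computation, the attention to tight ratio constraints. Our proofs do not invoke its theorems. Using an LDP-type inequality as a fairness criterion for a classifier is due to \cite{foulds}. Our hard instances for DCP take two values before normalization, in the manner of the staircase mechanisms of \cite{kov}.

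\textbf{Rank-One Components and Bicliques:}
For a single true label, DCP coincides with the mixture index of fit of \cite{rudas} for independence in a two-way table, so our results on DCP apply to that index too. \cite{gillis} proves that rank-one nonnegative underapproximation in Frobenius norm is NP-hard, using the maximum edge biclique problem \cite{peeters}. Our reductions build on this link to bicliques and extend it to matrices whose rows are arbitrarily close in likelihood ratio. The gap version relies on \cite{manurangsi}. \cite{hochbaum} gives cut-based $2$-approximations for deletion versions of biclique problems, and the encoding of monotone two-variable constraints by cuts appears in \cite{hn}. Our inapproximability proof for $\MDCP$ encodes a sparse solution of a linear system, a type of problem studied in \cite{amaldi}.

\section{Notation and Definitions}\label{sec:notation}

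\subsection{Notation}
Let $[n]=\{1,\dots,n\}$. An individual has a sensitive attribute $A\in[k]$, a true label $Y\in[m]$, and a predicted label $\hat Y\in[m]$. We write
\[
p_a=\Pr(A=a)>0,\qquad \pi_{ay}=\Pr(Y=y\mid A=a),\qquad h_{aj}=\Pr(\hat Y=j\mid A=a),
\]
and $P^y_{aj}=\Pr(\hat Y=j\mid Y=y,A=a)$. If $\pi_{ay}=0$, the corresponding row of $P^y$ is an arbitrary distribution and plays no role. A \emph{mechanism} is a row-stochastic matrix, and a single subscript on a matrix denotes a row. Total variation distance is denoted by $\TV$. All inputs are rational numbers written in binary.

A \emph{biclique} of a bipartite graph with sides $\mathcal L,\mathcal R$ is a pair $S\subseteq\mathcal L$, $T\subseteq\mathcal R$ such that every pair in $S\times T$ is an edge. Either set may be empty.

\subsection{Unfairness Measures}

\begin{definition}[DCP \cite{sabato20,sabato25}]
Given $p$, $\pi$, and $(P^y)_{y\in[m]}$,
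\[
\DCP:=\min_{B,\eta}\ \sum_{a,y}p_a\pi_{ay}\eta_{ay}\qquad\text{s.t.}\quad (1-\eta_{ay})B_{yj}\le P^y_{aj}\quad\forall a,y,j,
\]
where the baseline $B$ is an $m\times m$ mechanism and $\eta\in[0,1]^{k\times m}$.
\end{definition}

The constraints say that $P^y_a=(1-\eta_{ay})B_y+\eta_{ay}N^y_a$ for some distribution $N^y_a$.

\begin{definition}[$\MDCP$ \cite{sabato20,sabato25}]
Given $p$, $\pi$, and $h$, $\MDCP$ is the minimum of $\DCP$ over all mechanisms $(P^y)_{y\in[m]}$ that satisfy $\sum_y\pi_{ay}P^y_a=h_a$ for every $a$.
\end{definition}

DCP separates over the true labels. For a positive probability vector $w$ and a mechanism $P$, let
\[
D(w,P):=\min_{b}\ \sum_a w_a\max_{j:\,b_j>0}\frac{b_j-P_{aj}}{b_j},
\]
where $b$ ranges over distributions on $[m]$. Put $w^y_a=\Pr(A=a\mid Y=y)$. Omitting labels and rows of probability zero, we have
\begin{equation}\label{eq:split}
\DCP=\sum_y\Pr(Y=y)\,D(w^y,P^y).
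\end{equation}
We mostly use the product form
\begin{equation}\label{eq:product}
1-D(w,P)=\max\Bigl\{\Bigl(\sum_a w_at_a\Bigr)\Bigl(\sum_j q_j\Bigr):\ t,q\ge0,\ \ t_aq_j\le P_{aj}\ \ \forall a,j\Bigr\}.
\end{equation}
To verify it, note that replacing $(t,q)$ by $(\lambda t,q/\lambda)$ changes nothing, so we may assume $\sum_jq_j=1$. Summing the constraints over $j$ then gives $t_a\le1$, and we identify $b=q$ and $\eta_a=1-t_a$. The maximum is attained by compactness. It is positive, since we can take $q=P_a$ and let $t$ be the indicator of $a$.

\subsection{Local Differential Privacy}

\begin{definition}[Privacy level \cite{ga}]
For $\eps\in[0,\infty]$, a mechanism $P$ is $\eps$-LDP if $e^{-\eps}P_{aj}\le P_{a'j}$ for all $a,a',j$, where $e^{-\infty}=0$. The least such $\eps$ is its privacy level $\eps^\star(P)$.
\end{definition}

The privacy level of a classifier is $\max_y\eps^\star(P^y)$, with the same omissions as in \eqref{eq:split}. Every classifier has a privacy level, possibly infinite. We set
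\[
\kappa(\eps):=\frac{4}{3+e^{-\eps}}\in\Bigl[1,\frac43\Bigr].
\]

\subsection{Results from Complexity Theory}

The Small Set Expansion Hypothesis (SSEH) \cite{rs} asserts that for every $\xi>0$ there is a $\nu>0$ for which the following is NP-hard. Given a regular weighted graph, distinguish the case where some set containing a $\nu$ fraction of the vertices has edge expansion at most $\xi$ from the case where every such set has expansion at least $1-\xi$. We use SSEH only through the first fact below.

\begin{fact}[\cite{manurangsi}]\label{fact:biclique}
Assume SSEH, and fix $\delta>0$. Given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish the case where some biclique has at least $(1/2-\delta)n$ vertices on each side from the case where no biclique has at least $\delta n$ vertices on each side.
\end{fact}

\begin{fact}[\cite{abmp,ds}]\label{fact:mmsa}
Fix $\gamma\in(0,1)$. Given a monotone Boolean formula of size $N$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within a factor $2^{(\log N)^{1-\gamma}}$.
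\end{fact}

\begin{fact}[\cite{renegar}]\label{fact:signs}
Fix the number of real variables. The sign vectors realized by a list of rational polynomials can be enumerated in time polynomial in the length of the list, the maximum degree, and the bit length of the coefficients.
\end{fact}

We also use two classical NP-complete problems \cite{gj}. The first is \textsc{Partition}. The second asks whether a graph on an even number $n$ of vertices has a clique of size $n/2$; it is obtained from \textsc{Clique} by padding.

\section{Main Results}\label{sec:main}

Section~\ref{sub:relax} introduces a relaxation of $D$ based on one-sided likelihood ratios. Section~\ref{sub:opt} shows that it yields an optimal approximation algorithm. Section~\ref{sub:exact} treats exact computation, and Section~\ref{sub:min} turns to $\MDCP$.

\subsection{Unfairness through One-Sided Likelihood Ratios}\label{sub:relax}

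Fix $(w,P)$ and a reference group $r$. We give each group a variable $\alpha_a$ and each label a variable $\beta_j$, and define
\begin{align}\label{eq:relax}
R_r:=\ &\min_{\alpha\in[0,1]^k,\ \beta\in[0,1]^m}\quad \sum_aw_a\alpha_a+\sum_jP_{rj}\beta_j\\
&\text{s.t.}\qquad (1-\alpha_a)(1-\beta_j)P_{rj}\le P_{aj}\qquad\forall a,j.\nonumber
\end{align}
Let $R(w,P):=\min_rR_r$. For positive entries, the constraint reads
\[
\ln\frac{P_{rj}}{P_{aj}}\le\ln\frac1{1-\alpha_a}+\ln\frac1{1-\beta_j}.
\]
LDP bounds every log-likelihood ratio by one budget $\eps$. Program \eqref{eq:relax} bounds only the ratios with $r$ in the numerator, and it splits the budget between the group and the label.

\begin{lemma}\label{lem:sandwich}
Let $D=D(w,P)$ and $R=R(w,P)$. Then
\[
R-\frac{R^2}{4}\ \le\ D\ \le\ R\ \le\ 1-e^{-\eps^\star(P)}.
\]
Moreover, any feasible point of \eqref{eq:relax} can be converted in polynomial time into a baseline whose cost is at most the objective value of that point.
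\end{lemma}

Program \eqref{eq:relax} is not convex. However, each constraint links one group with one label, and raising a variable never violates a constraint. These two properties make it tractable.

\subsection{Optimal Approximation: Known Confusion Matrices}\label{sub:opt}

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm with the following guarantee. Given $p$, $\pi$, $(P^y)_y$, and $\delta\in(0,1]$, it runs in time polynomial in the input size and $1/\delta$. It returns numbers $L,U$ and a feasible pair $(B,\eta)$ of cost at most $U$, such that
\[
L\le\DCP\le U\le(1+\delta)\,\kappa(\eps)\,L,
\]
where $\eps$ is the privacy level of the classifier. In particular, $U\le\frac43(1+\delta)\DCP$ for every classifier.
\end{theorem}

The algorithm computes at most one minimum cut for each true label and each reference group. The next theorem shows that the loss of $R^2/4$ in Lemma~\ref{lem:sandwich} cannot be avoided.

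\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,\infty]$, and consider classifiers of privacy level at most $\eps$.
\begin{enumerate}
\item[(i)] Deciding whether $\DCP$ is at most a given rational number is NP-complete.
\item[(ii)] Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Fix a rational $c\in(0,1-e^{-\eps})$ and $\delta\in(0,c^2/8)$. No polynomial-time algorithm distinguishes
\[
\DCP\le c-\frac{c^2}{4}+\delta\qquad\text{from}\qquad\DCP\ge c-\delta.
\]
Consequently, no polynomial-time algorithm approximates $\DCP$ within a constant factor smaller than $\kappa(\eps)$.
\end{enumerate}
\end{theorem}

Under these hypotheses, the approximation threshold is therefore exactly $4/(3+e^{-\eps})$, and exactly $4/3$ for unrestricted classifiers. Part (i) needs no hypothesis. It applies to classifiers that are arbitrarily close to equalized odds, so the hardness is not caused by zeros in the confusion matrices.

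\subsection{Exact Computation: Few Groups or Few Labels}\label{sub:exact}

The two-group optimum in \cite{ga} is located by examining which constraints are tight. The same principle applies to \eqref{eq:product}. We show that the tight constraints at an optimum form a connected graph, which determines the baseline from finitely many likelihood ratios.

\begin{theorem}\label{thm:exact}
Let $s=\min\{k,m\}$ and $n=\max\{k,m\}$. The value $\DCP$ is attained by a rational pair $(B,\eta)$ of polynomial bit length. Such a pair can be found in time $s^{2s}n^{s-1}$ times a polynomial in the input size.
\end{theorem}

For example, with a binary sensitive attribute, DCP can be computed exactly for any number of labels.

\subsection{Auditing from Population Frequencies}\label{sub:min}

Without confusion matrices, the true labels no longer separate as in \eqref{eq:split}. Both the exact algorithm for two groups and the constant-factor approximation are then lost.

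\begin{theorem}\label{thm:minhard}
The following hold for $\MDCP$.
\begin{enumerate}
\item[(i)] Deciding whether $\MDCP\le1/4$ is NP-hard, even for two groups of equal size with the same distribution of true labels.
\item[(ii)] For every fixed $\gamma\in(0,1)$, approximating $\MDCP$ within a factor $2^{(\log km)^{1-\gamma}}$ is NP-hard, even if only two labels are ever predicted.
\end{enumerate}
\end{theorem}

The next theorem describes what remains possible.

\begin{theorem}\label{thm:minalg}
Each of the following tasks can be performed in polynomial time.
\begin{enumerate}
\item[(i)] For fixed $m$, deciding whether $\MDCP$ is at most a given rational number.
\item[(ii)] For fixed $k$ and $\delta>0$, finding a feasible solution of cost at most $\MDCP+\delta$.
\item[(iii)] For arbitrary $k$ and $m$, finding a feasible solution of cost at most $2km\cdot\MDCP$.
\end{enumerate}
\end{theorem}

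Part (iii) replaces the sum in the objective by its largest term. The result is a min--max program which, like the multi-valued program of \cite{ga}, has linear constraints once the objective value is fixed.

\section{Comparison with the Existing Lower Bound}\label{sec:comparison}

An auditor needs a lower bound in order to certify that a classifier is unfair. The bound of \cite{sabato25} on $D(w,P)$ selects a label $j$, merges all other labels, solves the resulting two-label problem, and maximizes over $j$. We compare it with Lemma~\ref{lem:sandwich} on a family that can be solved by hand. We report no experiments on data.

Let $k=m\ge2$, let $w$ be uniform, and let $P_a$ be uniform on $[m]\setminus\{a\}$. Thus each group is denied one prediction. After merging all labels other than $j$, every group except group $j$ has the same row. The existing bound is therefore at most $1/m$.

In \eqref{eq:product}, the supports of $t$ and $q$ must be disjoint, and each product $w_at_aq_j$ is at most $1/(m(m-1))$. Splitting $[m]$ as evenly as possible gives
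\[
D=1-\frac{\lfloor m^2/4\rfloor}{m(m-1)}.
\]
In \eqref{eq:relax}, the only nontrivial constraints require $\alpha_a=1$ or $\beta_a=1$ for each $a\ne r$. Hence $R=1-1/m$. As $m$ grows, the existing bound tends to $0$, while both $D$ and $R-R^2/4$ tend to $3/4$ (Table~\ref{tab:example}).

\begin{table}[htpb]
\centering
\caption{Bounds for the example of Section~\ref{sec:comparison}, rounded from the exact formulas.}
\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
$m$ & Lower bound of \cite{sabato25} & $R-R^2/4$ & $D$ & $R$\\
\hline
$3$ & $\le1/3$ & $0.5556$ & $0.6667$ & $0.6667$\\
$10$ & $\le1/10$ & $0.6975$ & $0.7222$ & $0.9000$\\
$100$ & $\le1/100$ & $0.7450$ & $0.7475$ & $0.9900$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have answered the two computational questions of \cite{sabato25}. Multiclass DCP and $\MDCP$ are both NP-hard, and both are tractable for a fixed number of labels. Their approximability differs sharply. Treating the classifier as a mechanism on the sensitive attribute yields a factor arbitrarily close to $4/(3+e^{-\eps})$ for DCP, whereas no constant factor is achievable for $\MDCP$ unless $\mathrm P=\mathrm{NP}$.

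Two gaps remain. The optimality of the constant for DCP is conditional on SSEH. For $\MDCP$, we have not located the best factor between $2^{(\log km)^{1-\gamma}}$ and $2km$. By our reduction, a subpolynomial factor would also give one for the minimum monotone satisfying assignment problem.

\section{Appendix}

We first prove three auxiliary lemmas. For a bipartite graph $G$ with sides $\mathcal L,\mathcal R$ and a rational $\rho\in(0,1)$, let $K_{aj}=1$ if $aj$ is an edge and $K_{aj}=\rho$ otherwise. The \emph{two-level instance} of $(G,\rho)$ has groups $\mathcal L$, labels $\mathcal R$, and
\[
Z_a=\sum_jK_{aj},\qquad Z=\sum_aZ_a,\qquad w_a=\frac{Z_a}{Z},\qquad P_{aj}=\frac{K_{aj}}{Z_a}.
\]

\begin{lemma}\label{lem:twolevel}
For the two-level instance of $(G,\rho)$, with $c=1-\rho$,
\[
1-D(w,P)=\frac1Z\ \max_{(S,T)\text{ a biclique}}\bigl(\rho|\mathcal L|+c|S|\bigr)\bigl(\rho|\mathcal R|+c|T|\bigr).
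\]
\end{lemma}

\begin{proof}
Substitute $u_a=Z_at_a$ in \eqref{eq:product}. Then $Z(1-D)$ is the maximum of $\sum_{a,j}u_aq_j$ subject to $u,q\ge0$ and $u_aq_j\le K_{aj}$. Given a biclique, let $u$ equal $1$ on $S$, let $q$ equal $1$ on $T$, and let all other entries equal $\rho$. This pair is feasible and has the stated value.

Conversely, take an optimal pair and rescale it so that $\max_au_a=1$. Then $q_j\le1$ for every $j$. Replace each $q_j$ by $\max\{q_j,\rho\}$, and then each $u_a$ by $\max\{u_a,\rho\}$. Both steps preserve feasibility, because all coordinates are at most $1$ and $K_{aj}\ge\rho$. We can now write $u_a=\rho^{x_a}$ and $q_j=\rho^{z_j}$ with $x_a,z_j\in[0,1]$, where $x_a+z_j\ge1$ on every non-edge.

Draw $\tau$ uniformly from $(0,1)$, and let $S=\{a:x_a<\tau\}$ and $T=\{j:z_j<1-\tau\}$. This is always a biclique. The indicators of $a\notin S$ and $j\notin T$ have means $x_a$ and $z_j$. Since $x\mapsto\rho^x$ is convex, Jensen's inequality gives
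\[
\mathbb E\bigl[(\rho|\mathcal L|+c|S|)(\rho|\mathcal R|+c|T|)\bigr]
=\sum_{a,j}\mathbb E\,\rho^{\mathbf 1[a\notin S]+\mathbf 1[j\notin T]}
\ge\sum_{a,j}\rho^{x_a+z_j}.
\]
Some biclique therefore attains the optimum.
\end{proof}

\begin{lemma}\label{lem:dense}
Assume SSEH and $\mathrm P\neq\mathrm{NP}$, and fix a rational $\theta\in(0,1/2)$. Consider bipartite graphs in which every left vertex has degree at least $(1-\theta)|\mathcal R|$. No polynomial-time algorithm distinguishes the following cases:
\begin{enumerate}
\item[(Y)] some biclique contains at least a $1/2-\theta$ fraction of each side;
\item[(N)] every biclique contains at most a $\theta$ fraction of at least one side.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that such an algorithm would solve the problem of Fact~\ref{fact:biclique} with $\delta=\theta/10$. Call a left vertex \emph{sparse} if its degree is below $(1-\theta)n$. For each sparse vertex $a$, maximize
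\[
\frac{|S|}{n}+\frac{|T|}{(1-\theta)n}
\]
over bicliques $(S,T)$ with $T$ inside the neighborhood of $a$. This is a maximum-weight independent set problem in the bipartite complement, so it takes polynomial time.

Each of the two terms is at most $1$. If some maximum exceeds $1+2\delta$, then both terms exceed $2\delta$, and so $|S|,|T|>\delta n$. In that event the graph belongs to the first case of Fact~\ref{fact:biclique}, and we stop.

Otherwise, no sparse vertex lies in a biclique with at least $(1/2-\delta)n$ vertices on each side. Indeed, such a biclique would have value at least
\[
(1/2-\delta)(2+\theta)=1+3\delta-\delta\theta>1+2\delta.
\]
Delete all sparse vertices. Every biclique of that size survives. If fewer than $n/3$ left vertices remain, the graph therefore belongs to the second case, and we stop.

The remaining graph meets the degree condition. The first case of Fact~\ref{fact:biclique} implies (Y). In the second case, every biclique has fewer than $\delta n$ vertices on some side. This is at most a $3\delta\le\theta$ fraction of that side, so (N) holds.
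\end{proof}

\begin{lemma}\label{lem:retained}
With $B$ ranging over $m\times m$ mechanisms,
\begin{align}\label{eq:retained}
\MDCP=\ &\min_{B,s}\quad\sum_{a,y}p_a(\pi_{ay}-s_{ay})\\
&\text{s.t.}\qquad 0\le s_{ay}\le\pi_{ay}\quad\forall a,y,\qquad \sum_ys_{ay}B_{yj}\le h_{aj}\quad\forall a,j.\nonumber
\end{align}
For a feasible pair, let $e_a=1-\sum_ys_{ay}$. Its cost is $\sum_ap_ae_a$, and $\TV\bigl(\sum_y\pi_{ay}B_y,\,h_a\bigr)\le e_a$ for every $a$.
\end{lemma}

\begin{proof}
A feasible triple $((P^y)_y,B,\eta)$ in the definition of $\MDCP$ gives a feasible pair of the same cost through $s_{ay}=\pi_{ay}(1-\eta_{ay})$.

Conversely, let $(B,s)$ be feasible. The vector $h_a-\sum_ys_{ay}B_y$ is nonnegative and has total mass $e_a$, so it equals $e_aN_a$ for some distribution $N_a$. Put $\eta_{ay}=1-s_{ay}/\pi_{ay}$, or $\eta_{ay}=0$ if $\pi_{ay}=0$. Let $P^y_a=(1-\eta_{ay})B_y+\eta_{ay}N_a$. Then $\sum_y\pi_{ay}P^y_a=h_a$, and the cost is unchanged.

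Finally, the distributions $\sum_y\pi_{ay}B_y$ and $h_a$ both dominate the vector $\sum_ys_{ay}B_y$, whose mass is $1-e_a$. Their distance is therefore at most $e_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
For a reference group $r$ and a point $(\alpha,\beta)$, write $\bar\alpha=\sum_aw_a\alpha_a$ and $\bar\beta=\sum_jP_{rj}\beta_j$. Both numbers lie in $[0,1]$.

\textbf{Step 1: $D\le R$.} If $(\alpha,\beta)$ is feasible for \eqref{eq:relax}, then $t_a=1-\alpha_a$ and $q_j=(1-\beta_j)P_{rj}$ are feasible for \eqref{eq:product}. Normalizing $q$ gives a baseline of cost at most
\[
1-(1-\bar\alpha)(1-\bar\beta)\le\bar\alpha+\bar\beta.
\]
If $q=0$, then $\bar\beta=1$, and any baseline will do.

\textbf{Step 2: $D\ge R-R^2/4$.} Let $(t,q)$ be optimal in \eqref{eq:product}. Rescale so that $\max_at_a=1$, and let $r$ attain this maximum. The constraints for $r$ give $q_j\le P_{rj}$ for all $j$. Put $\alpha_a=1-t_a$ and $\beta_j=1-q_j/P_{rj}$, with $\beta_j=0$ when $P_{rj}=0$. This point is feasible for \eqref{eq:relax}, so $\sigma:=\bar\alpha+\bar\beta$ lies in $[R,2]$. Hence
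\[
D=1-(1-\bar\alpha)(1-\bar\beta)=\sigma-\bar\alpha\bar\beta\ge\sigma-\frac{\sigma^2}{4}\ge R-\frac{R^2}{4},
\]
because $x-x^2/4$ is increasing on $[0,2]$.

\textbf{Step 3: $R\le1-e^{-\eps^\star(P)}$.} By the definition of LDP, the point with $\alpha_a=1-e^{-\eps^\star(P)}$ for all $a$ and $\beta=0$ is feasible for every $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We discretize \eqref{eq:relax}, solve the discrete program as a bipartite vertex cover problem, and apply Lemma~\ref{lem:sandwich}. We may assume that $1/\delta$ is an integer. Consider one pair $(w,P)=(w^y,P^y)$. If all rows of $P$ agree, that row is a baseline of cost zero, and this label contributes zero to $L$ and $U$. Assume otherwise, and fix $r$.

\textbf{Step 1: Discretization.} Let $\Delta=\max_{a,j}w_a(P_{rj}-P_{aj})$. It is positive, because some row differs from $P_r$. Every feasible point satisfies $P_{aj}\ge(1-\alpha_a-\beta_j)P_{rj}$, and so
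\[
w_a(P_{rj}-P_{aj})\le w_aP_{rj}(\alpha_a+\beta_j)\le w_a\alpha_a+P_{rj}\beta_j.
\]
Thus $R_r\ge\Delta$. Define a grid by
\[
g_0=0,\qquad g_1=\delta\Delta/4,\qquad g_{i+1}=\min\{1,(1+\delta/2)g_i\}\quad(i\ge1),
\]
stopping at the first index $N$ with $g_N=1$. Both $N$ and the bit lengths of the grid points are polynomial in the input size and $1/\delta$.

Round every coordinate of an optimal point up to the grid. Feasibility is preserved, and a coordinate $x$ becomes at most $(1+\delta/2)x+g_1$. The coefficients of the objective sum to $2$. The best grid point therefore has value at most
\[
(1+\delta/2)R_r+2g_1\le(1+\delta)R_r.
\]

\textbf{Step 2: Reduction to vertex cover.} For $i,l\in[N]$, create a left vertex $(a,i)$ of weight $w_a(g_i-g_{i-1})$ for each group $a$, and a right vertex $(j,l)$ of weight $P_{rj}(g_l-g_{l-1})$ for each label $j$. Join $(a,i)$ and $(j,l)$ exactly when
\[
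(1-g_{i-1})(1-g_{l-1})P_{rj}>P_{aj}.
\]

Given a feasible grid point, select all $(a,i)$ with $g_i\le\alpha_a$ and all $(j,l)$ with $g_l\le\beta_j$. The selected weight equals the objective value. If neither $(a,i)$ nor $(j,l)$ is selected, then $g_{i-1}\ge\alpha_a$ and $g_{l-1}\ge\beta_j$, so they are not adjacent. The selection is thus a vertex cover.

Conversely, take a vertex cover. Let $i(a)$ be the largest $i\ge0$ such that $(a,1),\dots,(a,i)$ all belong to it, and define $l(j)$ likewise. Put $\alpha_a=g_{i(a)}$ and $\beta_j=g_{l(j)}$. The objective value is at most the weight of the cover. If $i(a)=N$ or $l(j)=N$, the constraint for $(a,j)$ holds trivially. Otherwise, $(a,i(a)+1)$ and $(j,l(j)+1)$ both lie outside the cover. They are then not adjacent, which is precisely that constraint.

A minimum-weight vertex cover of a bipartite graph is found by one minimum cut. Trying every $r$, we obtain a feasible point whose value $\hat R$ satisfies $R\le\hat R\le(1+\delta)R$.

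\textbf{Step 3: The bounds.} Put $R'=\hat R/(1+\delta)$, $L_y=R'-R'^2/4$, and $U_y=\hat R$. By Lemma~\ref{lem:sandwich}, we have $R'\le R\le1-e^{-\eps}$ and $L_y\le D(w,P)\le U_y$, and we obtain a baseline row $B_y$ of cost at most $U_y$. Furthermore,
\[
L_y=R'\Bigl(1-\frac{R'}{4}\Bigr)\ge R'\,\frac{3+e^{-\eps}}{4}=\frac{U_y}{(1+\delta)\kappa(\eps)}.
\]
Set $\eta_{ay}=1$ for pairs of probability zero, and choose $B_y$ arbitrarily if $\Pr(Y=y)=0$. By \eqref{eq:split}, the averages $L=\sum_y\Pr(Y=y)L_y$ and $U=\sum_y\Pr(Y=y)U_y$ satisfy the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Any pair $(w,P)$ defines a classifier: draw $A$ from $w$, draw $\hat Y$ from $P_A$, and draw $Y$ uniformly and independently. By \eqref{eq:split}, its DCP is $D(w,P)$, and its privacy level is $\eps^\star(P)$. It therefore suffices to prove hardness for $D$.

\textbf{Part (i).} Membership in NP follows from Theorem~\ref{thm:exact}, whose proof does not use the present theorem. For hardness, fix a rational $\rho\in(e^{-\eps/2},1)$, and put $c=1-\rho$. Every two-level instance has $\rho|\mathcal R|\le Z_a\le|\mathcal R|$. Hence $P_{aj}/P_{a'j}\le\rho^{-2}$, and the instance is $\eps$-LDP.

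Let $H$ be a graph with an even number $n$ of vertices and with $f$ edges. Let $M=\lfloor nf/c^2\rfloor+1$. We build a bipartite graph $G$ whose left side is the vertex set of $H$. Its right side consists of the $f$ edges of $H$ and $M$ copies of each vertex of $H$. A left vertex $v$ is adjacent to every right vertex except its own copies and the edges of $H$ that contain $v$.

Consider a biclique $(S,T)$. Let $W=\mathcal L\setminus S$, let $u=|W|$, and let $f(W)$ count the edges of $H$ inside $W$. The largest possible $T$ has $Mu+f(W)$ elements. By Lemma~\ref{lem:twolevel}, $Z(1-D)$ is the maximum over $W$ of
\begin{align*}
&(n-cu)\bigl(\rho(Mn+f)+c(Mu+f(W))\bigr)\\
&\qquad=M\Bigl[\frac{(1+\rho)^2n^2}{4}-c^2\Bigl(u-\frac n2\Bigr)^2\Bigr]+(n-cu)\bigl(\rho f+cf(W)\bigr).
\end{align*}
The last product lies in $[0,nf]$, and $Mc^2>nf$. Every maximizer therefore has $u=n/2$, and
\[
Z(1-D)=\frac{M(1+\rho)^2n^2}{4}+\frac{(1+\rho)n}{2}\Bigl(\rho f+c\max_{|W|=n/2}f(W)\Bigr).
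\]
Substituting $\binom{n/2}{2}$ for the maximum defines a rational threshold. The value $D$ is at most this threshold if and only if $H$ has a clique of size $n/2$.

\textbf{Part (ii).} Put $\rho=1-c$, so that $\rho>e^{-\eps}$. Choose a positive rational $\theta\le\delta/4$ with $\rho(1-\theta)\ge e^{-\eps}$. Take a graph as in Lemma~\ref{lem:dense} and form its two-level instance. The degree condition gives
\[
(1-\theta)|\mathcal R|\le Z_a\le|\mathcal R|,\qquad(1-\theta)|\mathcal L||\mathcal R|\le Z\le|\mathcal L||\mathcal R|.
\]
In particular, $P_{aj}/P_{a'j}\le1/(\rho(1-\theta))$, so $P$ is $\eps$-LDP.

In case (Y), Lemma~\ref{lem:twolevel} gives
\[
1-D\ge\bigl(\rho+c(1/2-\theta)\bigr)^2\ge(1-c/2)^2-2\theta,
\]
and so $D\le c-c^2/4+\delta$. In case (N), it gives
\[
1-D\le\frac{\rho+\theta}{1-\theta}\le\rho+4\theta,
\]
and so $D\ge c-\delta$. Lemma~\ref{lem:dense} now proves the first assertion.

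As $\delta\to0$, the ratio of the two thresholds tends to $4/(4-c)$. As $c\to1-e^{-\eps}$, this tends to $\kappa(\eps)$. An approximation within a smaller constant would therefore separate the two cases for some fixed $c$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:split}, it suffices to treat one pair $(w,P)$. Put $J_{aj}=w_aP_{aj}$ and $u_a=w_at_a$. Then \eqref{eq:product} asks us to maximize $(\sum_au_a)(\sum_jq_j)$ subject to $u,q\ge0$ and $u_aq_j\le J_{aj}$. This problem is invariant under transposing $J$, so we may assume that $J$ has at most $s$ columns and at most $n$ rows.

\textbf{Step 1: The tight constraints are connected.} Take an optimal pair $(u,q)$. Form the bipartite graph on the supports of $u$ and $q$ whose edges are the pairs with $u_aq_j=J_{aj}$. Suppose that it is disconnected. Let $U_1,Q_1$ be the sums of $u,q$ over one component, and let $U_2,Q_2$ be their sums over the rest.

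Multiply $u$ by $\lambda$ and divide $q$ by $\lambda$ on that component. The only products that change belong to slack constraints, so the pair stays feasible for $\lambda$ near $1$. Its value is
\[
F(\lambda)=U_1Q_1+U_2Q_2+\lambda U_1Q_2+\lambda^{-1}U_2Q_1.
\]
The sums $U_1+Q_1$, $U_2+Q_2$, $U_1+U_2$, and $Q_1+Q_2$ are all positive. If $U_1=0$ or $Q_2=0$, it follows that $U_2Q_1>0$. Thus $U_1Q_2+U_2Q_1>0$ in every case, and $F(\lambda)+F(1/\lambda)>2F(1)$ for $\lambda\ne1$. This contradicts optimality.

\textbf{Step 2: Enumeration.} By connectivity, the support of $q$ can be listed so that each column $j$ after the first shares a tight row $a$ with an earlier column $j'$. Then $J_{aj'}>0$ and
\[
q_j=q_{j'}\,\frac{J_{aj}}{J_{aj'}}.
\]
Rescale so that the first listed entry is $1$. The vector $q$ is now determined by the size of its support, its first column, and at most $s-1$ triples $(j,j',a)$. There are at most $s^2(s^2n)^{s-1}=s^{2s}n^{s-1}$ such descriptions, and each gives a rational vector of polynomial bit length.

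For each candidate $q$, the best feasible $u$ is given by $u_a=\min_{j:q_j>0}J_{aj}/q_j$. We keep the best pair, undo the transposition if there was one, and normalize as in \eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minhard}]
We use formulation \eqref{eq:retained} throughout.

\textbf{Part (i).} Take a \textsc{Partition} instance with $m\ge3$ positive integers, and normalize them to a probability vector $\mu$. Set $p_1=p_2=1/2$, $\pi_1=\pi_2=\mu$, and
\[
h_1=(\tfrac12,\tfrac12,0,0,\dots,0),\qquad h_2=(\tfrac12,0,\tfrac12,0,\dots,0).
\]
Given a feasible pair, let $S=\{y:s_{1y}>0\text{ and }s_{2y}>0\}$. For $y\in S$, the row $B_y$ is supported where both $h_1$ and $h_2$ are positive, so $B_{y1}=1$. Hence $\sum_{y\in S}s_{ay}\le\min\{\mu(S),1/2\}$ for each $a$. For $y\notin S$, we have $s_{1y}+s_{2y}\le\mu_y$. The cost is therefore at least
\[
1-\frac12\Bigl(1-\mu(S)+2\min\{\mu(S),\tfrac12\}\Bigr)=\frac14+\frac12\Bigl|\mu(S)-\frac12\Bigr|.
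\]

Conversely, suppose that $\mu(S)=1/2$ for some $S$. Let $B_y$ be the point mass on label $1$ for $y\in S$, and on label $2$ otherwise. Take $s_{1y}=\mu_y$ and $s_{2y}=\mu_y\mathbf 1[y\in S]$. This pair is feasible and costs $1/4$. So $\MDCP\le1/4$ if and only if a partition exists.

\textbf{Part (ii).} Let $\Phi$ be a monotone formula on $n$ variables. We may assume that it has no constants, that it has at least one gate, and that each gate has two distinct inputs. Let $\mathrm{OPT}\le n$ be the least number of true variables in a satisfying assignment. We construct an instance whose $\MDCP$ is a known multiple of $\mathrm{OPT}$.

\textbf{Step 1: A linear system.} Introduce an unknown $x_v$ for each variable or gate $v$. For each gate $v$, introduce an unknown $\bar x_v$ and the equation $x_v+\bar x_v=1$. If $v$ has inputs $u,u'$, introduce two new unknowns $z_v,z'_v$ and the equations
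\begin{align*}
&\bar x_v+x_u+z_v=2,\qquad\bar x_v+x_{u'}+z'_v=2&&\text{if $v$ is an AND gate},\\
&\bar x_v+x_u+x_{u'}+z_v+z'_v=3&&\text{if $v$ is an OR gate}.
\end{align*}
Add the equation $x_o=1$ for the output gate $o$. Each equation $E$ says that the unknowns in a set $S_E$ sum to $b_E$, where $1\le b_E\le|S_E|\le5$. Let $M$ be the number of equations, and put $\Lambda=5nM+n$.

\textbf{Step 2: The instance.} Number the unknowns, and let them be the labels. There are two kinds of groups.
\begin{itemize}
\item For each equation $E$, there is a group of weight $5n/\Lambda$. Its true label is uniform on $S_E$. It receives prediction $1$ with probability $b_E/|S_E|$, and prediction $2$ otherwise.
\item For each variable $i$ of $\Phi$, there is a group of weight $1/\Lambda$. Its true label is the one that represents $x_i$, and it always receives prediction $2$.
\end{itemize}
We claim that $\MDCP=\mathrm{OPT}/\Lambda$.

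\textbf{Step 3: Upper bound.} An optimal satisfying assignment extends to a $0/1$ solution of the system, by evaluating the gates and then choosing $z_v,z_v'$. Let $B_y$ be the point mass on label $1$ if unknown $y$ has value $1$, and on label $2$ otherwise. Take $s_a=0$ for the groups of true variables, and $s_a=\pi_a$ for all other groups. This is feasible and costs $\mathrm{OPT}/\Lambda$.

\textbf{Step 4: Lower bound.} Take any feasible $(B,s)$, and give unknown $y$ the value $B_{y1}\in[0,1]$. Declare variable $i$ true when $x_i>0$. The group of a true variable never receives prediction $1$, so it must have $e_a=1$. If this assignment satisfies $\Phi$, the cost is at least $\mathrm{OPT}/\Lambda$.

Suppose that it does not. Let $d_E$ be the absolute difference between the two sides of equation $E$. For a gate $v$, let $d(v)$ be the sum of $d_E$ over the equations introduced for $v$. Since $z_v,z'_v\le1$, those equations give
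\[
x_v\le\min\{x_u,x_{u'}\}+d(v)\quad\text{(AND)},\qquad x_v\le x_u+x_{u'}+d(v)\quad\text{(OR)}.
\]
A false variable has $x_i=0$. A false AND gate has a false input. A false OR gate has two false inputs, and their subformulas share no gate. By induction, for each false gate $v$, the value $x_v$ is at most the sum of $d(\cdot)$ over the gates of its subformula. Applying this to $o$, and including the equation $x_o=1$, we obtain $\sum_Ed_E\ge1$.

By Lemma~\ref{lem:retained}, the group of equation $E$ has $e_a\ge d_E/|S_E|\ge d_E/5$. The cost is thus at least $n/\Lambda\ge\mathrm{OPT}/\Lambda$, which proves the claim.

If $\Phi$ has size $N$, then $k$ and $m$ are $O(N)$. For large $N$, we have $(\log km)^{1-\gamma}\le(\log N)^{1-\gamma/2}$. Fact~\ref{fact:mmsa}, applied with $\gamma/2$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minalg}]
We again use \eqref{eq:retained}. For a given $s$, the existence of a feasible $B$ is a linear program. Decreasing entries of $s$ toward zero preserves feasibility.

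\textbf{Part (i).} For a mechanism $B$, let
\[
F_a(B)=\max\Bigl\{\sum_ys_{ay}:\ 0\le s_a\le\pi_a,\ \ \sum_ys_{ay}B_y\le h_a\Bigr\}.
\]
Then $\MDCP\le\theta$ if and only if $\sum_ap_aF_a(B)\ge1-\theta$ for some $B$.

The program for $F_a$ has $m$ variables and $3m$ constraints, and its feasible set is a nonempty polytope. Its optimum is therefore attained where some $m$ linearly independent constraints are tight. By Cramer's rule, each choice of $m$ constraints gives a candidate point whose coordinates are ratios of polynomials in $B$, with a determinant as common denominator.

List these determinants, the numerators of all constraint slacks at all candidates, and the numerators of the differences between objective values of candidates of the same group. Add the polynomials $B_{yj}$ and $\sum_jB_{yj}-1$. For fixed $m$, this is a list of $O(k)$ polynomials of bounded degree in $m^2$ variables. Its sign vector determines whether $B$ is a mechanism. If it is, the sign vector also determines an optimal candidate for each group.

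Enumerate the realized sign vectors by Fact~\ref{fact:signs}, keeping those that correspond to mechanisms. On the set realizing one of them, $F_a=f_a/g_a$ for known polynomials $f_a,g_a$, with $g_a$ nonzero on that set. The required inequality is then equivalent to
\[
\sum_ap_af_ag_a\prod_{b\ne a}g_b^2-(1-\theta)\prod_bg_b^2\ \ge\ 0.
\]
This polynomial has degree $O(k)$ in a fixed number of variables, so it can be expanded in polynomial time. Append it to the list and apply Fact~\ref{fact:signs} again. This decides whether it is nonnegative somewhere on the set.

\textbf{Part (ii).} Fix an integer $N\ge(k+1)/\delta$, and let $\mathcal D=\{0,1/N,\dots,1\}^k$. Call $s$ \emph{rounded} if each column $(s_{ay})_a$ equals $\sigma_yd^y$, where $d^y\in\mathcal D$ and $\sigma_y\in[0,1]$ is a multiple of $1/(Nm)$.

Take an optimal $s$, and let $M_y=\max_as_{ay}$. For each nonzero column, round $M_y$ down to obtain $\sigma_y$, and round the entries $s_{ay}/M_y$ down to obtain $d^y$. Then
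\[
0\le s_{ay}-\sigma_yd^y_a\le\frac{M_y}{N}+\frac1{Nm}.
\]
Since $\sum_yM_y\le k$, the rounded solution is feasible and costs at most $\MDCP+(k+1)/N$.

For a rounded $s$ with $s\le\pi$, define the totals $\tau_d=\sum_{y:d^y=d}\sigma_y$. Its cost is $1-\sum_d\tau_d\sum_ap_ad_a$. It is feasible if and only if there are distributions $(b^d)_{d\in\mathcal D}$ with
\[
\sum_d\tau_dd_ab^d_j\le h_{aj}\qquad\forall a,j.
\]
In one direction, take $B_y=b^{d^y}$. In the other, let $b^d$ be the $\sigma$-weighted average of the rows $B_y$ with $d^y=d$, chosen arbitrarily if $\tau_d=0$. Thus both cost and feasibility depend only on the totals.

There are at most $(Nm^2+1)^{|\mathcal D|}$ vectors of totals, which is polynomial for fixed $k$ and $\delta$. Dynamic programming over $y$ finds all vectors attainable with $s\le\pi$, together with a witness for each. We test each one by linear programming and return the cheapest feasible solution.

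\textbf{Part (iii).} Compute
\[
\ell=\min_B\sum_ap_a\TV\Bigl(\sum_y\pi_{ay}B_y,\ h_a\Bigr)
\]
by linear programming. Lemma~\ref{lem:retained} gives $\ell\le\MDCP$. If $\ell=0$, the minimizer together with $s=\pi$ is feasible and costs zero.

Otherwise, define $s_{ay}(\tau)=\max\{0,\pi_{ay}-\tau/p_a\}$ for $\tau>0$. This choice costs at most $km\tau$. If $\tau\ge\MDCP$, it is dominated by an optimal $s$, because no term of the optimal cost exceeds $\tau$. It is then feasible.

Test $\tau=\ell,2\ell,4\ell,\dots$ by linear programming, and stop at the first feasible value. Since $\ell$ has polynomial bit length and $\MDCP\le1$, there are polynomially many tests. The final value satisfies $\tau\le2\,\MDCP$, so the solution costs at most $2km\cdot\MDCP$.
\end{proof}

\end{document}
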